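# Simultaneously Learning Stochastic and Adversarial Decision Processes That Are Markov on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning tolerates adversarial rewards, but adversarial transitions make it exponentially hard in general. Existing polynomial guarantees either restrict the changes in advance or pay for every change. We show that one only has to pay when the *running average* of the environments stops being Markov. Let $C$ be the largest distance between the sum of the first $k$ environments and $k$ copies of a Markov decision process (MDP), where the MDP is unknown and may depend on $k$. For tabular problems with bandit feedback and an oblivious adversary, we give an algorithm with expected regret $\mathrm{poly}(d,\log K)(\sqrt K+C)$, where $d$ is the size of the transition table and $K$ is the number of episodes. The algorithm does not know $C$, and both terms are necessary. The quantity $C$ never exceeds the usual transition corruption, and it can be zero when the corruption is linear in $K$. In a stochastic environment the same algorithm has polylogarithmic gap-dependent regret, without a unique optimal policy.

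## 1 Introduction

In episodic reinforcement learning, an agent repeatedly runs a policy and observes one trajectory. Best-of-both-worlds (BoBW) algorithms serve an agent that cannot tell how its environment is generated. They have polylogarithmic regret if the rewards are stationary and square-root regret if the rewards are arbitrary. Anonymous (n.d.) obtain such a guarantee for linear rewards by writing the value of each policy as a linear function of its expected features. Their method needs fixed, known transitions and a unique optimal policy, and they ask for extensions to unknown transitions and to several optimal policies.

An agent that cannot trust its rewards to be stationary has little reason to trust its transitions. But if an adversary chooses a new MDP in every episode, regret can remain linear for exponentially many episodes (Tian et al., 2021). The standard response is to fix a reference kernel and pay for the total deviation $C^P$ from it, which gives regret $\tilde O(\sqrt K+C^P)$ (Jin et al., 2023). This bound is already vacuous if one transition probability alternates between two values.

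The known hard instances share a feature: their time average has hidden memory, although each episode is Markov. We prove that this is the only obstacle. Rewards and transitions may change in every episode and at every step. If all running averages stay close to MDPs, the regret is at most $\sqrt K$ plus the unnormalized distance, up to polynomial factors. To our knowledge, no polynomial guarantee was known under this condition, even at distance zero.

Our result is statistical. It concerns tabular problems and oblivious adversaries, the algorithm is computationally inefficient, and the polynomial has a very large degree.

## 2 Related Work

**Adversarial MDPs.** With fixed unknown transitions, square-root regret is known for tabular MDPs (Jin et al., 2020) and, in polynomial time, for linear MDPs (Liu et al., 2026). Changing transitions are hard both computationally (Abbasi-Yadkori et al., 2013) and statistically (Tian et al., 2021). Foster et al. (2022) relate adversarial complexity to the convex hull of the model class. Liu et al. (2025) let the adversary move inside one unknown convex subclass, and Schlisselberg et al. (2026) allow adversarial transitions at a fixed set of steps. In our setting the running average may travel along the non-convex set of all MDPs.

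**Best-of-both-worlds.** Bubeck & Slivkins (2012), Auer & Chiang (2016) and Lee et al. (2021) monitor eliminated actions at rates determined by their gaps, and use accumulated negative regret to pay for detection. We use both ideas. Jin et al. (2021) give BoBW guarantees for tabular MDPs with fixed unknown transitions.

**Corruption.** The closest result to ours is that of Jin et al. (2023). Like the bounds for corrupted linear bandits (Liu et al., 2024), it adds up absolute deviations, so cancellation does not help. Our nested levels follow the multi-layer elimination of Lykouris et al. (2018).

## 3 Setting

There are finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}=\{0,1\}$ and a finite action set. An *edge* is a triple $e=(s,a,s')$ between consecutive layers, and $d$ is the number of edges. A trajectory is a path $\omega=(e_1,\dots,e_H)$ from $s_1$. Its reward is its final state.

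An *environment* specifies the law of the next state given the history of the episode and the current action. We identify it with the function $M$ that maps each prefix of a trajectory to the product of its transition probabilities. The MDP with kernel $P$ is $M_P(\omega)=\prod_{e\in\omega}P(e)$.

Let $\Pi$ be the set of deterministic Markov policies, so $|\Pi|\le 2^d$. Write $\omega\sim\pi$ if the actions of $\omega$ agree with $\pi$. For a function $E$ on trajectories, let

$$\|E\|_\pi=\sum_{\omega\sim\pi}|E(\omega)|,\qquad \|E\|=\max_{\pi\in\Pi}\|E\|_\pi .$$

An adversary fixes environments $M_1,\dots,M_K$ in advance, with $K\ge3$. They need not be MDPs. In episode $k$ the agent picks $\pi_k\in\Pi$ and observes a trajectory from $M_k$. Let $V_k^\pi$ be the expected reward of $\pi$ in $M_k$, and put

$$X_k^\pi=\sum_{t\le k}V_t^\pi,\qquad X_k^*=\max_\pi X_k^\pi,\qquad g_k(\pi)=X_k^*-X_k^\pi .$$

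The regret is $\mathrm{Reg}(K)=X_K^*-\mathbb E\sum_kV_k^{\pi_k}$.

**Definition 1 (Markov defect).** With $S_k=\sum_{t\le k}M_t$, let

$$C=\max_{k\le K}\ \min_P\ \|S_k-kM_P\| .$$

Always $C\le 2K$. In the *stochastic setting* all $M_k$ are the same MDP, so $C=0$.

Per-step rewards in $[0,1]$ reduce to this model. Add a winning and a losing absorbing state to each layer. At step $h$, with probability $1/(H-h+1)$, the agent records the episode as absorbed, winning with probability equal to the reward just observed. This divides all values by $H$, and $C$ then refers to the converted environments.

## 4 Algorithm

Let $z=\lceil d\ln K\rceil$. We use parameters

$$z\ll n\ll m\ll\Lambda\ll 1/\xi\ll1/\eta\ll Q,$$

each the $c$-th power of its predecessor for a sufficiently large absolute integer $c$. All are polynomial in $d$ and $\log K$. The notation $O(\cdot)$ hides absolute constants that do not depend on $c$.

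The first component is a *tracker* (Algorithm 3, Appendix C). It estimates the cumulative values of all policies in a set while playing only a few of them. It may report failure, and then it stops.

**Theorem 1.** *Let $\rho\ge Q^2$. Suppose that in episode $k$ the tracker receives a nonempty set $W_k\subseteq W_{k-1}$ and controls the agent with probability $\gamma_k\ge Q^3k/\rho^2$, both determined by the past. It uses at most $m$ phases. Within a phase, $W_k$ is constant and the tracker plays uniformly from a fixed subset of it. If $C\le\rho/Q$, then with probability at least $1-2^{-n}$:*

1. *its estimates satisfy $|\hat X_k^\pi-X_k^\pi|\le\rho$ for all $k$ and all $\pi\in W_k$;*
2. *it does not fail as long as the set has changed at most $n$ times.*

The second component is a *search*. It enlists a few policies for an ordinary multi-armed bandit algorithm, aiming to catch a policy while its weight is still rising.

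> **Algorithm 2: Search**
>
> 1. Draw independent thresholds $U_\pi$, uniform on $(0,1]$.
> 2. At each time $t$, receive weights $w_t(\pi)\ge0$. *Enlist* $\pi$ the first time that $n\,w_t(\pi)\ge U_\pi$.
> 3. *Succeed* and stop when an enlisted policy, the *riser*, has at least 8 times its weight at enlistment.

The main algorithm has levels $j=0,\dots,L$, where $L=\lceil\log_2K\rceil+1$. Level $j$ has accuracy $\rho_j=2^jQ^2$, a set $W^j$, and a tracker with estimates $\hat X^j$. Its estimated gaps are $\hat g^j(\pi)=\max_{W^j}\hat X^j-\hat X^j(\pi)$. A variable $i$ marks the *base level*, and the levels $j\ge i$ are *active*.

There are two kinds of search. The base level runs consecutive *rounds*, each a search whose weights form the probability vector

$$w(\pi)\propto 2^{\hat X^i(\pi)/(10\rho_i)}\,\mathbb 1\{\pi\in W^i\}. \tag{1}$$

Each level $j<L$ also runs one *watch* for eliminated policies that come back. Its weights are

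$$w(\pi)=2^{\,n/2-\hat g^{j+1}(\pi)/(n\rho_j)}\ \mathbb 1\{\pi\in W^{j+1}\setminus W^j,\ \hat g^{j+1}(\pi)\le\tfrac34n^2\rho_j\}. \tag{2}$$

The bandit algorithm is Exp3.S, tuned for $n^2$ switches, and we call its arms *slots*. One slot plays the *anchor*, a member of $W^i$ that is replaced only when it is removed. Each search owns $30n$ slots for the first policies it enlists. A slot plays the anchor while it is unfilled, and a slot of a round also does so whenever its policy is outside the current $W^i$. There are $O(zn^2)$ slots.

> **Algorithm 1: BoBW for environments that are Markov on average**
>
> Set $i=0$, $W^j=\Pi$ and $\hat X^j=0$. Start all trackers, all watches and one round. In each episode $k$:
>
> 1. With probability $1-2/Q$, play the slot chosen by Exp3.S. Otherwise give Exp3.S reward 0 and let a tracker play. Tracker $j>i$ has probability $4^{i-j}/Q$, and tracker $i$ has the rest of $2/Q$.
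> 2. Update the active trackers, compute (1) and (2) for all active levels, and update the running searches.
> 3. For every active $j$ with $\max_{W^j}\hat g^j>n^3\rho_j$ in Line 2, remove all policies with $\hat g^j>n^2\rho_j$ from $W^i,\dots,W^j$.
> 4. Level $j$ *expires* if its tracker has failed, $W^j$ is empty, or $k\ge4^j$. It *cashes out* if its watch, or $n$ of its rounds, have succeeded. If some active level does either, set $i$ to one more than the highest such level.
> 5. If $i$ changed or the round succeeded, start a new round at level $i$, with initial weights from Line 2.

If $i$ exceeds $L$, the agent plays arbitrarily. The active sets are nested. Since $k\le4^i$ in episode $k$, every active tracker gets the probability required by Theorem 1.

## 5 Theoretical Analysis

**Definition 2.** In the stochastic setting, $\Delta_\pi=\max_{\pi'}V^{\pi'}-V^\pi$, and $\Delta_{\min}$ is the smallest positive $\Delta_\pi$.

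**Theorem 2 (Stochastic setting).** *Algorithm 1 satisfies*

$$\mathrm{Reg}(K)\le \frac{\mathrm{poly}(d,\log K)}{\Delta_{\min}} .$$

**Theorem 3 (Adversarial setting).** *For every sequence of environments, Algorithm 1 satisfies*

$$\mathrm{Reg}(K)\le\mathrm{poly}(d,\log K)\,\big(\sqrt K+C\big).$$

**Technical challenges.** The first difficulty is that the agent needs the past values of policies it has only just started to play. Rebuilding these from a fitted MDP can multiply the error at every change of policy. We instead extrapolate increments $S_k-S_t$, so that errors add. An increment is close to a *difference* of two scaled MDPs, which need not be Markov. Lemma 6 shows that any disagreement between two increments is witnessed by a linear function of polynomially many trajectory features. This replaces the linear representation of Anonymous (n.d.).

The second difficulty is that each change of the policy pool can cost $C$. The searches make these changes pay for themselves, because every success yields a gain over a smoothed leader or over the leader itself. Random thresholds and small random pools have precedents in Geulen et al. (2010) and Peng & Zhang (2023).

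**Relationship between $C$ and $C^P$.** For MDPs with kernels $P_k$ and arbitrary per-step rewards, the corruption is $C^P=\min_P\sum_{k,h}\max_{s\in\mathcal S_h,a}\|P_k(\cdot|s,a)-P(\cdot|s,a)\|_1$. For a fixed kernel, the converted environment is affine in the rewards, so its averages are MDPs. The simulation lemma then gives $C\le C^P$. In the following two examples, written in the model of Section 3, $C^P$ can be $\Omega(K)$.

- Suppose $P_k$ differs from the average $\bar P_{k-1}$ of the earlier kernels in only one layer, which the adversary chooses anew in each episode. Then $(k-1)M_{\bar P_{k-1}}+M_{P_k}=kM_{\bar P_k}$, so $C=0$.
- Suppose one layer varies with period 2, another varies with period 3, and the rest are fixed. Every six consecutive episodes average to the same MDP, so $C\le12$.

Both terms in Theorem 3 are necessary. The term $\sqrt K$ is already needed for two-armed bandits (Auer et al., 2002). For $C$ we use the combination lock of Tian et al. (2021).

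Fix $b\le K$, take two states per layer, two actions and $H=\lceil\log_2 2b\rceil$, and draw a secret action sequence uniformly. In each of the first $b$ episodes, mark a uniformly random state of each intermediate layer as good. The start state and the final state 1 are also good. The secret action at a good state leads to the next good state, and everything else leads to the other state. Later episodes use a fixed MDP with zero reward, so $C\le2b$. Until the agent plays the entire secret, its intermediate states are uniformly random and its rewards are zero. It therefore finds the secret with probability at most $b2^{-H}\le1/2$, and its regret is at least $b/2$ on some sequence.

**Two lemmas.** Call level $j$ *valid* if $2^j\ge C$. Appendix A defines a good event of probability at least $1-1/K$, and Appendix B proves the following statements on it.

**Lemma 1.** *Let $j$ be a valid level that is active in episode $k$, with set $W^j$ in that episode.*

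1. *$W^j$ contains a policy with $g_k=0$. On $W^j$ we have $|\hat X^j_k-X_k|\le\rho_j$ and $|\hat g^j_k-g_k|\le2\rho_j$.*
2. *Every policy in $W^j$ has $g_k\le2n^3\rho_j$.*
3. *Level $j$ does not expire in this episode unless $k=4^j$.*

A *path* chooses one slot for each episode of an interval. Its value is the sum of $V_t^\pi$ over the policies in those slots.

**Lemma 2.**

1. *Suppose a valid level $i$ is the base in episodes $t+1,\dots,k$ and completes $r$ rounds in them. Some path on these episodes with at most $2r$ switches has value at least $X_k^*-X_t^*+(r-30d)\rho_i$.*
2. *Suppose the watch of a valid level $j$ succeeds at time $k$, and the riser was enlisted at time $t$. Its slot has value at least $X_k^*-X_t^*+n\rho_j$ on $(t,k]$.*

Level $L$ is valid, and it cannot complete $n$ rounds because no path has value above $K$. Hence $i\le L$ throughout on the good event. The complementary event contributes at most 1 to the regret.

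### 5.1 Regret Analysis in the Stochastic Setting

Here all levels are valid and $g_k(\pi)=k\Delta_\pi$. A policy removed from $W^j$ has gap at least $(n^2-2)\rho_j$, and its gap never decreases. So the weights (2) vanish and no watch enlists anything. No path has value above $X_k^*-X_t^*$, so by Lemma 2 no level completes more than $30d<n$ rounds. Thus no level cashes out, and the base in episode $k$ satisfies $4^i<4k$.

Every slot plays a member of $W^i$, and tracker $j$ plays a member of $W^j$ with probability at most $4^{i-j}$. On $W^j$, Lemma 1 gives $\Delta_\pi\le2n^3\rho_j/k$. Using $\Delta_\pi\le\Delta_\pi^2/\Delta_{\min}$, the conditional expected regret in episode $k$ is at most

$$\sum_{j\ge i}4^{i-j}\,\frac{4n^6Q^44^j}{k^2\Delta_{\min}}\le\frac{16(L+1)n^6Q^4}{k\,\Delta_{\min}} .$$

Summing over $k$ proves Theorem 2. ∎

### 5.2 Regret Analysis in the Adversarial Setting

Let $j_*$ be the least level with $2^{j_*}\ge\max(\sqrt K,C)$. Put $\rho_*=\rho_{j_*}$ and $R=m^3\rho_*$. The levels $j\ge j_*$ are valid and do not expire before episode $K$. The regret of a path on $[1,k]$ is $X_k^*$ minus its value.

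**A good path exists.** We prove two claims by induction on time.

- (a) If $i$ is the base in episode $k$, some path on $[1,k]$ has regret at most $R-4\rho_i$.
- (b) If $i\ge j_*$ becomes the base at time $t<K$, some path on $[1,t]$ has regret at most $R-40d\rho_i$.

The anchor changes $O(zm)$ times, since each change starts a tracker phase or accompanies a change of base. While $i<j_*$ the anchor lies in $W^{j_*}$. On an interval where it is constant, it loses at most its final gap, which is at most $2n^3\rho_*$. So the anchor slot has regret at most $m^2\rho_*$ during this time. This proves (a) for $i<j_*$ and (b) for $i=j_*$.

For $i\ge j_*$, claim (a) follows from (b) and Lemma 2(1). If $i>j_*$ becomes the base, then level $i-1$ has cashed out. If it completed $n$ rounds, apply (b) for level $i-1$ and Lemma 2(1). If its watch succeeded, follow the path from (a) until the riser is enlisted and apply Lemma 2(2). Either way the regret is at most $R-n\rho_{i-1}\le R-40d\rho_i$, which proves (b).

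Each level adds $O(n)$ switches. The final path therefore has at most $n^2$ switches, and it consists of $O(zm)$ intervals on which the policy is constant.

**Episodes played by Exp3.S.** Let $I$ be the base in episode $K$. The contents of the slots and the final path do not depend on the choices or observations of Exp3.S. Its expected regret against that path is at most $m\sqrt K$ (Appendix D). On the good event, restricting any of the $O(zm)$ intervals to the episodes played by Exp3.S multiplies its value by $1-2/Q$, up to an error of $n\sqrt K$. These episodes are thus credited with at least

$$(1-2/Q)X_K^*-R+2\rho_I-m^2\sqrt K .$$

**Episodes played by trackers.** Their total probability is $2/Q$ in every episode. Fix the period in which the base is $i$. Within one phase of tracker $j$, each policy it plays gains at least the increment of $X^*$ minus $2n^3\max(\rho_j,\rho_*)$, by Lemma 1 and nestedness. The shortfall in this period is at most

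$$\sum_{j\ge i}\frac2Q\,4^{i-j}\cdot m\cdot2n^3\max(\rho_j,\rho_*)\le\max(\rho_i,\rho_*).$$

These episodes are therefore credited with at least $(2/Q)X_K^*-(L+1)\rho_*-2\rho_I$.

The terms $2\rho_I$ cancel. Taking expectations gives $\mathrm{Reg}(K)=O(m^3\rho_*)$. Since $\rho_*\le2Q^2\max(\sqrt K,C)$, Theorem 3 follows. ∎

## 6 Conclusion

An agent can compete with the best fixed policy under changing rewards and transitions, paying only for the distance of the running averages from the set of MDPs. It can do so while keeping polylogarithmic regret in stationary environments. Efficient algorithms, sharp polynomial factors, adaptive adversaries and function approximation remain open.

## A Analysis of the Search

Let $w^0(\pi)$ be the first nonzero weight of $\pi$, and let $\bar w_t(\pi)=\max_{s\le t}w_s(\pi)$. A weight sequence is *regular* if $\sum_\pi w^0(\pi)\le1$ and every later weight satisfies $w_t(\pi)\le2\bar w_{t-1}(\pi)$. Put

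$$Z_t=\sum_\pi\bar w_t(\pi)\,\mathbb 1\{\bar w_t(\pi)\ge8w^0(\pi)\}.$$

**Lemma 3.** *Fix a regular sequence of length at most $K+1$ that starts at time $t_0$. With probability $1-O(K)\exp(-n/32)$, the following hold.*

1. *$Z_t<1/2$ whenever the search has not succeeded by time $t$.*
2. *At most $30n$ policies are enlisted.*
3. *Suppose all $w_t$ are probability vectors supported inside the support of $w_{t_0}$. Whenever the search has not succeeded by time $t$, some $v$ enlisted at time $t_0$ has $w_t(v)\ge w_{t_0}(v)/4$.*

*Proof.* Let $T$ be the first time with $Z_T\ge1/2$. Suppose $\pi$ contributes to $Z_T$ and $U_\pi\le n\bar w_T(\pi)/16$. Then $\pi$ is enlisted by the time it attains $\bar w_T(\pi)$. Its weight at enlistment is at most $\max(w^0(\pi),2U_\pi/n)\le\bar w_T(\pi)/8$, so the search succeeds by time $T$. No such policy exists with probability at most $\exp(-nZ_T/16)$. This proves the first claim.

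If there is no such time, let $T$ be the last time. Before $T$ we have $\sum\bar w_t\le8.5$, so $\sum\bar w_T\le18$. A Chernoff bound gives the second claim.

If $Z_t<1/2$, the set $\{w_{t_0}/4\le w_t<8w_{t_0}\}$ has $w_t$-mass at least $1/4$, hence $w_{t_0}$-mass at least $1/32$. None of its members is enlisted at time $t_0$ with probability at most $\exp(-n/32)$. A union bound over $t$ finishes the proof. ∎

In Algorithm 1, a search influences the trackers, the sets and the other searches only by succeeding. Indeed, the adversary is oblivious, and the trackers ignore the trajectories generated by Exp3.S. Fix all randomness except the thresholds of one search, and consider the run in which this search never reports success. Its weights do not depend on its thresholds, and they equal the real weights up to and including the real success time. So Lemma 3 applies to their longest regular initial segment.

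The *good event* consists of:

- these conclusions for all $O(zn)$ searches;
- the conclusions of Theorem 1 for all valid levels;
- the bounds $|\sum_{k\in J}(\zeta_k-\mathbb E\zeta_k)V_k^\pi|\le n\sqrt K$ for all policies and intervals, where $\zeta_k$ indicates that Exp3.S plays.

By Hoeffding's inequality and a union bound, its probability is at least $1-1/K$.

## B Analysis of the Levels

We first replace the cumulative environments by slowly varying scaled MDPs.

**Lemma 4.** *Suppose a sequence has defect at most $\epsilon$, with $\epsilon\ge1$. There are strictly positive kernels $\tilde P_k$ and a nondecreasing sequence $\Psi_k$ such that $N_k=(k+\epsilon)M_{\tilde P_k}$ satisfies*

$$\|N_k-S_k\|\le6d\epsilon,\qquad\Big|\ln\frac{N_k(\sigma)}{N_t(\sigma)}\Big|\le\Psi_k-\Psi_t$$

*for every prefix $\sigma$ and all $t\le k$. Moreover, $\Psi_k-\Psi_{k-1}\le(d+1)/\epsilon$ and $\Psi_K-\Psi_0=O(z)$.*

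*Proof.* Let $x_k(e)=\epsilon+\max_\pi\sum_{\omega\sim\pi,\,e\in\omega}S_k(\omega)$. This is nondecreasing in $k$, with increments at most 1. Obtain $\tilde P_k$ by normalizing $x_k$ over the edges of each state-action pair, and put $\Psi_k=\ln(k+\epsilon)+\sum_e\ln x_k(e)$.

The change in $\ln\tilde P(e)$ is at most the largest change in $\ln x$ among the edges of the same pair. A trajectory visits each pair at most once, so the claims about $\Psi$ follow.

Take $P$ with $\|S_k-kM_P\|\le\epsilon$. Fix a pair with $\ell$ edges, and let $A$ be $k$ times its maximal visiting probability under $P$. Each of its edges has $x_k(e)\in[AP(e),AP(e)+2\epsilon]$. It follows that $A\|P-\tilde P_k\|_1\le4\ell\epsilon$ at this pair. The simulation lemma gives $k\|M_P-M_{\tilde P_k}\|\le4d\epsilon$, and so $\|N_k-S_k\|\le(4d+2)\epsilon$. ∎

**Proof of Lemma 1.** We use induction on $k$, with one more invariant: after each episode, every policy outside the set of a valid active level $j$ has gap at least $n^2\rho_j/4$.

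Gaps change by at most 1 per episode, so the leader at time $k$ lies in $W^j$. Theorem 1 gives the rest of claim 1. After Line 3 of the previous episode, all members had $\hat g^j\le n^3\rho_j$, which gives claim 2.

*The invariant.* A policy removed from $W^j$ has gap at least $(n^2-2)\rho_j$ at that time. If it stays in $W^{j+1}$, then $\hat g^{j+1}\ge(n^2-6)\rho_j$, and this estimate moves by at most $9\rho_j$ per episode. So a nonzero weight (2) that follows a zero lies in $[2^{-n/4},2^{1-n/4}]$, and consecutive nonzero weights differ by a factor of at most 2. Hence the watch is regular.

A policy in $W^{j+1}\setminus W^j$ with $\hat g^{j+1}\le n^2\rho_j/2$ has weight at least 1, which forces success by Lemma 3(1). So while level $j$ remains active, all these policies have gap at least $(n^2/2-4)\rho_j$. Policies outside $W^{j+1}$ are covered by downward induction on $j$. The induction starts from $W^L=\Pi$, which holds because all estimates lie in $[0,K]$.

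*Claim 3.* The leader is never removed in Line 3, so $W^j$ stays nonempty. We show that each valid level triggers Line 3 only $O(z^2)$ times. Then $W^j$ changes $O(z^3)\le n$ times, and its tracker does not fail.

Write $\rho=\rho_j$ and apply Lemma 4 with $\epsilon=\rho/Q$. Split time into $O(z)$ intervals on which $\Psi$ grows by at most $\ln2$. Fix one of them, and let $x_\pi(e)$ be the $N$-mass of $\{\omega\sim\pi: e\in\omega\}$ at its start.

At a triggering time $t$, let $a(e)\in[0,1]$ be the action gap $V^*(s)-Q^*(s,a)$ of the edge $e=(s,a,s')$ in the MDP $\tilde P_t$. By the performance difference identity, the triggering policy $v$ and every surviving policy $\pi$ satisfy

$$\sum_ex_v(e)a(e)\ge n^3\rho/4,\qquad\sum_ex_\pi(e)a(e)\le4n^2\rho .$$

So some edge has $x_v(e)a(e)\ge8n^2\rho$. For this edge, $\max_{\pi\in W^j}x_\pi(e)$ is at least halved, starting from a value in $[\rho,K+\rho]$. This happens $O(\ln K)$ times per edge and interval, for a total of $O(z^2)$. ∎

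**Proof of Lemma 2.** For the first claim, write $\rho=\rho_i$ and

$$\Phi_t=10\rho\log_2\sum_{\pi\in W^i}2^{\hat X_t^i(\pi)/(10\rho)} .$$

Then $\hat X^i_t(\pi)=\Phi_t+10\rho\log_2w_t(\pi)$ and $-\rho\le\Phi_t-X_t^*\le(10d+1)\rho$.

In one episode an estimate rises by at most $3\rho$ and falls by at most $2\rho$. The removed policies have total weight at most $2^{d-(n^2-4)/10}$, so $\Phi$ falls by at most $3\rho$. Hence the rounds are regular.

Consider a round that starts at $t_0$ and succeeds at $t_1$, with the riser enlisted at $t'<t_1$. On $(t_0,t']$ follow the policy from Lemma 3(3). It gains at least $\Phi_{t'}-\Phi_{t_0}-22\rho$. On $(t',t_1]$ follow the riser, which gains at least $\Phi_{t_1}-\Phi_{t'}+28\rho$. Both policies have slots by Lemma 3(2). Both have positive weight at the end of their intervals, so they belong to $W^i$ throughout.

Each completed round thus beats the increment of $\Phi$ by more than $\rho$. In an unfinished round, Lemma 3(3) limits the loss to $22\rho$. Adding these bounds and comparing $\Phi$ with $X^*$ proves the first claim.

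For the second claim, an eightfold increase in (2) lowers $\hat g^{j+1}$ by at least $3n\rho_j$. The true gap then falls by at least $(3n-8)\rho_j\ge n\rho_j$. ∎

## C High Probability Guarantee for the Tracker

Put $\epsilon=\rho/Q$, and write $S_J=S_k-S_t$ for $J=(t,k]$. Following Yatracos (1985), let $\mathcal Y$ consist of all sets of trajectories

$$\{kM_{P_1}-tM_{P_2}>kM_{P_3}-tM_{P_4}\},$$

where $0\le t\le k\le K$ and all kernel entries are multiples of $1/(dK)$. Then $\ln|\mathcal Y|=O(z^2)$.

In each phase the tracker plays uniformly from a *pool* $B$. For an interval $J$ inside the phase, $v\in B$ and $Y\in\mathcal Y$, define

$$\hat S(J,v,Y)=\sum_{t\in J,\ t>\epsilon}\frac{|B|}{\gamma_t}\,\mathbb 1\{\text{the tracker plays }v\text{ in episode }t\text{ and }\omega_t\in Y\}.$$

A *candidate* at time $k$ is a sequence of $k$ environments with defect at most $\epsilon$ whose sums $S'$ satisfy

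$$\Big|\sum_{\omega\in Y,\ \omega\sim v}S'_J(\omega)-\hat S(J,v,Y)\Big|\le2\epsilon$$

for all such triples with $J\subseteq[1,k]$. Truncating a candidate gives a candidate for the earlier time.

> **Algorithm 3: Tracker**
>
> At the start, and whenever $W$ changes, begin a new phase whose pool is one member of $W$. After each episode:
>
> 1. If there is no candidate, output zeros and fail. Otherwise output the cumulative values of any candidate.
> 2. If the current phase is the $m$-th, fail.
> 3. Let $I$ be the current phase so far. If two candidates satisfy $\|S'_I-S''_I\|_u>\rho/(2m)$ for some $u\in W$, add one such $u$ to the pool and begin a new phase.

**Proof of Theorem 1.** The summands of $\hat S$ are at most $m\epsilon/Q$, and their conditional variances sum to $O(mz\epsilon^2/Q)$. The omitted episodes contribute a bias of at most $\epsilon$. By Freedman's inequality and a union bound, with probability at least $1-2^{-n}$ the true sequence is always a candidate. We work on this event.

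Let $S'$ be a candidate and let $v$ belong to the current $W$. In each phase, $S'$ and $S$ disagree on $v$ by at most $\rho/(2m)$ before the last episode, and that episode adds at most 2. There are at most $m$ phases, so at the current time and all earlier times,

$$\|S_k-S'_k\|_v\le\rho. \tag{3}$$

This proves the first claim. Lemma 6 below bounds the number of phases by $n(n+1)<m$, which proves the second. ∎

We record one more consequence. Let $J$ lie inside a phase with pool $B$. By rounding kernels, $S_J$ and $S'_J$ are within $4\epsilon$ of differences $G$ and $G'$ of the form used in $\mathcal Y$. These have equal total mass under any policy. Testing on $\{G>G'\}$ gives $\|G-G'\|_v\le24\epsilon$, and hence

$$\|S_J-S'_J\|_v\le32\epsilon\qquad(v\in B). \tag{4}$$

The next lemma is an eluder-type bound in the spirit of Russo & Van Roy (2013). Its last step is a subset-sum argument of the kind used by Kane et al. (2017).

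**Lemma 5.** *Let $\psi$ map trajectories to $\{0,1\}^p$, with $p\ge5$. Let $q_1,\dots,q_n$ be linear functions of $\psi$, and let $\mu_1,\dots,\mu_n$ be measures of mass at most $K$. Suppose that for some $b\ge1$,*

$$\mu_j[\min(1,|q_j|)]\ge b,\qquad\mu_i[\min(1,|q_j|)]\le b/n^5\quad(i<j).$$

*Then $n=O(p^2\ln K)$.*

*Proof.* Let $\ell$ be the number of powers of two in $[1/(4K),1]$. We may assume $n>2\ell$. Values below $1/(2K)$ contribute at most $b/2$. So for each $j$, one of these powers $\theta$ satisfies $\mu_j(|q_j|\ge\theta)\ge b/(4\ell\theta)$. Keep $n'\ge n/\ell$ indices with the same $\theta$.

Draw $\omega_i$ from $\mu_i$ conditioned on $|q_i|\ge\theta$. For $i<j$, Markov's inequality gives $\Pr(|q_j(\omega_i)|\ge\theta/n)\le4\ell/n^4$. Some outcome avoids all these events.

For that outcome, all subset sums of the vectors $\psi(\omega_i)$ are distinct. To separate two subsets, apply $q_j$ for the largest index $j$ at which they differ. Hence $2^{n'}\le(n'+1)^p$, so $n'\le p^2$. ∎

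**Lemma 6.** *While $W$ is unchanged, fewer than $n$ policies are added to the pool.*

*Proof.* Consider the addition of $u$ to a pool $B$ at the end of a phase $I$. We construct a polynomial in trajectory indicators that is large under $u$ and small under every $v\in B$.

**Step 1: a short interval.** Some candidate has $\|S_I-S'_I\|_u>\rho/(4m)$. Apply Lemma 4 to $S$ and $S'$, and split $I$ into $O(z/\eta)$ intervals on which $\Psi+\Psi'$ grows by at most $\eta$. One of them, $J=(t,k]$, has $\|S_J-S'_J\|_u=\Omega(\eta\rho/(mz))$. On prefixes, define

$$\alpha=\frac1\eta\ln\frac{N_k}{N_t},\qquad\alpha'=\frac1\eta\ln\frac{N'_k}{N'_t},\qquad\lambda=\frac{N'_k}{N_k},\qquad f=\alpha-\lambda\alpha' .$$

Then $|\alpha|,|\alpha'|\le1$. The functions $\alpha$, $\alpha'$ and $\ln\lambda$ are affine in the edge indicators of the prefix. Also, $\lambda$ is the product of $\kappa_e=\tilde P'_k(e)/\tilde P_k(e)$ over its edges.

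A subscript $h$ on these functions denotes evaluation at the first $h$ edges of a trajectory. Write $[F]_v=\rho^{-1}\sum_{\omega\sim v}N_k(\omega)F(\omega)$. Marginalizing to prefixes does not increase norms, so (3) gives

$$[\,|\lambda_h-1|\,]_v\le2\qquad(v\in W). \tag{5}$$

Let $E=(N_k-N_t)-(N'_k-N'_t)$, which is within $24d\epsilon$ of $S_J-S'_J$. With $\chi(x)=1-\exp(-x)-x$, we have $E/N_k=\eta f+\chi(\eta\alpha)-\lambda\chi(\eta\alpha')$. On $[-\eta,\eta]$, the function $\chi$ is bounded by $\eta^2$ and is $2\eta$-Lipschitz. Since $|\alpha-\alpha'|\le|f|+|\lambda-1|$,

$$\Big|\frac{E}{\eta N_k}-f\Big|\le3\eta\,(|f|+|\lambda-1|).$$

Under $u$ the function $E$ has total mass zero, so its positive part carries half of its norm. Put $\beta=m^{-2}$. Together with (4) and (5), the last display yields

$$[(f_H)_+]_u\ge8\beta,\qquad[\,|f_h|\,]_v=O(\eta)\quad(v\in B). \tag{6}$$

**Step 2: positivity of increments.** Define $\langle F\rangle=(\eta\rho)^{-1}\sum_{\omega\sim u}S_J(\omega)F(\omega)$. The nonnegative function $S_J$ is within $12d\epsilon$ of $N_k-N_t=N_k(1-\exp(-\eta\alpha))$. So for any stopping index $\tau$, and any function $F$ of the stopped prefix with values in $[0,1]$,

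$$\tfrac12[(\alpha_\tau)_+F]_u-\eta\ \le\ \langle F\rangle\ \le\ [(\alpha_\tau)_+F]_u+\eta. \tag{7}$$

In the same way, $S'_J\ge0$ gives $[(\lambda_H\alpha'_H)_-]_u\le\eta$.

Where $\alpha>0$, put $\varrho=\lambda\alpha'/\alpha$ and let $\varphi$ be $1-\varrho$ clipped to $[0,1]$. Elsewhere put $\varphi=0$. Then

$$\alpha_+\varphi=\min(f_+,\alpha_+)\ge f_+-(\lambda\alpha')_- .$$

By (6) and (7), $\langle\varphi_H\rangle\ge3\beta$.

**Step 3: heavy and light edges.** Call $e$ *heavy* if $\sum_{\omega\sim v,\,e\in\omega}S_k(\omega)\ge\Lambda\rho$ for some $v\in W$, and *light* otherwise. Under such a policy $v$, the masses that $N_k$ and $N_k'$ give to $e$ differ by at most $2\rho$. The same holds for the state-action pair of $e$. Taking ratios gives $\kappa_e=1+O(1/\Lambda)$ for every heavy edge.

Let $\tau$ be the position of the first light edge, or $H$ if there is none. Then $b=\ln\lambda_{\tau-1}$ satisfies $|b|=O(d/\Lambda)$.

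*Case 1: $\langle\varphi_\tau\rangle\ge2\beta$.* By (7), $[\min(1,|f_\tau|)]_u\ge2\beta-\eta$. Take

$$q=\alpha_\tau-\kappa_{e_\tau}(1+b)\,\alpha'_\tau .$$

Since $\kappa_{e_\tau}\le2\lambda_\tau$,

$$|q-f_\tau|\le2\lambda_\tau b^2\le O(d/\Lambda)\,\big(|\lambda_{\tau-1}-1|+|\lambda_\tau-1|\big).$$

Summing (5) over $h$ gives $[\,|q-f_\tau|\,]_v=O(d^2/\Lambda)$ for all $v\in W$. Hence $[\min(1,|q|)]_u\ge\beta$. By (6), also $[\,|q|\,]_v=O(d^2/\Lambda)$ for $v\in B$.

*Case 2: $\langle\varphi_\tau\rangle<2\beta$.* Telescoping from $\tau$ to $H$, there are a position $h$ and an edge $e$ such that

$$\big\langle\mathbb 1\{\tau<h,\ e_h=e\}\,(\varphi_h-\varphi_{h-1})_+\big\rangle\ge\beta/d .$$

The event $\{\tau<h\}$ implies a light edge, so $[\mathbb 1\{\tau<h\}]_u\le2d\Lambda$. Discard the trajectories on which one of $\alpha_{h-1}$, $\alpha_h$ and $\varphi_h-\varphi_{h-1}$ is below $\xi$. Also discard those on which $\lambda_{h-1}$ or $\lambda_h$ exceeds $1/\xi$. By (5), and by (7) at lengths $h-1$ and $h$, the discarded trajectories contribute $O(d\Lambda\xi+\eta)$.

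The remaining event $A$ depends only on the first $h$ edges, so (7) gives $[\mathbb 1_A]_u\ge\beta/(3d)$. On $A$ we have $\varrho_{h-1}-\varrho_h\ge\xi$ and $\varrho_{h-1}\ge\xi$. The second inequality implies $\lambda_{h-1}\ge\xi^2$, so $\kappa_e\le\xi^{-3}$. Take

$$q=\xi^{-4}\,\mathbb 1\{e_h=e\}\,\big(\alpha_h\alpha'_{h-1}-\kappa_e\alpha'_h\alpha_{h-1}\big).$$

On $A$, the last factor equals $\alpha_{h-1}\alpha_h(\varrho_{h-1}-\varrho_h)/\lambda_{h-1}\ge\xi^4$, so $q\ge1$ there. Whenever $e_h=e$, the same factor equals $f_h\alpha'_{h-1}-\kappa_e\alpha'_hf_{h-1}$. By (6), $[\,|q|\,]_v=O(\eta\xi^{-7})$ for $v\in B$.

**Step 4: counting additions.** Replacing $N_k$ by $S_k$ changes the integral of $\min(1,|q|)$ by at most $6d\epsilon$. So in both cases,

$$\sum_{\omega\sim u}S_k\min(1,|q|)\ge\frac{\rho}{m^3},\qquad\sum_{\omega\sim v}S_k\min(1,|q|)\le\frac{\rho}{m^3n^5}\quad(v\in B). \tag{8}$$

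In Case 1, $q$ is a linear combination of the indicators $\mathbb 1\{e_\tau=e;\ e',e''\in\omega\}$. In Case 2, it is a linear combination of the indicators $\mathbb 1\{e,e',e''\in\omega\}$. For fixed $W$, the heavy set only grows with $k$, so there are at most $d+1$ versions of $\tau$. All our polynomials therefore lie in the span of $p\le(d+2)d^3$ fixed binary features.

Suppose $u_1,\dots,u_n$ are added, with associated times $k_1<\dots<k_n$. Let $\mu_j$ be $S_{k_j}$ restricted to $\{\omega\sim u_j\}$. For $i<j$, the policy $u_i$ is in the pool when $u_j$ is added, and $S_{k_i}\le S_{k_j}$ pointwise. Hence (8) gives the hypotheses of Lemma 5, and $n=O(d^8\ln K)$. This contradicts $z\ll n$. ∎

## D Standard Tools

**Simulation lemma.** For kernels $P,P'$ and any policy $\pi$,

$$\|M_P-M_{P'}\|_\pi\le\sum_{s,a}\Pr\nolimits_{P,\pi}(s,a)\,\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1 .$$

**Performance difference identity.** In an MDP, $V^*(s_1)-V^\pi(s_1)=\sum_{s,a}\Pr_\pi(s,a)\,(V^*(s)-Q^*(s,a))$.

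**Freedman's inequality** (Freedman, 1975). Suppose martingale differences are bounded by $b$ and their conditional variances sum to at most $v$. Their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$.

**Exp3.S** (Auer et al., 2002, Section 8). Fix a table of rewards in $[0,1]$ for $N$ arms and $K$ rounds. When tuned for $s\ge1$ switches, Exp3.S has expected regret $O(\sqrt{NKs\ln(NK)})$ against every arm sequence with at most $s$ switches.
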